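# Frobenius numbers of random equality constrained integer knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given coprime positive integers $a_1,\dots,a_n$, what is the largest integer $a_0$ for which $\boldsymbol{ax}=a_0$ has no non-negative integer solution? The known algorithms that find this Frobenius number in polynomial time for fixed $n$ have time bounds whose degree is at least exponential in $n$. We study instances in which $\boldsymbol a$ is drawn uniformly from the coprime vectors in $\{1,\dots,A\}^n$. We give a deterministic algorithm, correct on every input, that takes time $n^{O(n)}(\log 2A)^{O(1)}$ with probability tending to one as $n\to\infty$, uniformly in $A$. Its expected time is at most a fixed polynomial in $n\log 2A$ plus a term depending only on $n$.

The first bound rests on a transfer theorem: if $n\to\infty$ and $A\ge n^{11n}$, then the normalized kernel lattice of $\boldsymbol a$ is, after a small distortion, asymptotically Haar distributed. We combine this with a covering theorem of Ordentlich, Regev and Weiss. For such $A$, with probability tending to one, the Frobenius number is within a factor $1+O(\log n/n)$ of $((n-1)!\,a_1\cdots a_n)^{1/(n-1)}$, and there are $n^{\Theta(n)}$ pseudo-Frobenius numbers.

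*AMS Subject classification:* Primary: 90C10. Secondary: 11D07, 11H31, 68Q25.
*Key words:* Frobenius number, Average-case complexity, Random lattices.

# 1 Introduction

## 1.1 The Problem and an Overview of the Results

Let $n\ge3$, and let $\boldsymbol a=(a_1,\dots,a_n)$ be a vector of positive integers with greatest common divisor one. For $a_0\in\mathbb Z$, put

$$X(a_0)=\{\boldsymbol x\in\mathbb Z^n_{\ge0}:\ \boldsymbol{ax}=a_0\}.$$

We call $a_0$ *feasible* if this set is non-empty. The largest infeasible integer is the *Frobenius number* $F$. The problem is:

$$\text{Given }\boldsymbol a,\text{ compute }F.\tag{1}$$

Aardal and Lenstra (2004) showed that the difficulty of deciding a single right-hand side depends on the structure of $\boldsymbol a$ as well as on its size. Vectors $M\boldsymbol p+\boldsymbol r$ with short $\boldsymbol p,\boldsymbol r$ have large Frobenius numbers, while their random vectors of the same size had much smaller ones. To produce the instances they had to solve (1), and here size did govern the work: their method solves $a_1-1$ integer programs, whether or not $\boldsymbol a$ has any structure. We ask how hard (1) is when the structure is absent.

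Throughout, a *random* $\boldsymbol a$ is uniformly distributed over the vectors in $\{1,\dots,A\}^n$ with greatest common divisor one. We write $\ell$ for the encoding length of $\boldsymbol a$, and

$$d=n-1,\qquad \sigma=\sum_i a_i,\qquad G=(d!\,a_1\cdots a_n)^{1/d},\qquad \rho=\frac{F+\sigma}{G}.$$

A volume argument gives $\rho\ge1$; see Aliev and Gruber (2007).

Our main result, Theorem 8, is that one deterministic algorithm solves (1) on all inputs and has the following behavior on random ones.

- With probability tending to one as $n\to\infty$, uniformly in $A$, its time is $n^{O(n)}\ell^{O(1)}$.
- For all $n$ and $A$, its expected time is at most $(n\log 2A)^{O(1)}+f(n)$, where $f$ depends only on $n$.

Thus, on almost all instances, finding the last infeasible right-hand side obeys a bound of the same form as Kannan's (1987) bound for testing one right-hand side.

The first statement requires information about random knapsacks when $n$ grows and the coefficients have as few as $O(n\log n)$ bits. Theorem 3 provides it. For $A\ge n^{11n}$, it compares the numbers $|X(a_0)|$, for all $a_0$ simultaneously, with the numbers of points of a nearly Haar-random lattice in simplices.

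This comparison also describes the infeasible right-hand sides. An infeasible integer $z$ is a *pseudo-Frobenius number* if $z+a_i$ is feasible for every $i$. These are the local optima of (1), and their number $\tau$ is the *type* of $\boldsymbol a$. Theorem 5 shows that, for $A\ge n^{11n}$ and with probability tending to one,

$$F=\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)G,\qquad n^{(1-o(1))n}\le\tau\le n^{(3+o(1))n}.$$

In this range, therefore, any method that lists all local optima needs time $n^{\Omega(n)}$ on almost all instances.

The bound on the expected time follows from a statement about all inputs. By Theorem 7, a polynomial-time preprocessing step leaves work that depends only on $n$ and $\log\rho$.

Two limitations should be stated. The function $f$ comes from parametric integer programming, and our analysis gives nothing better than a doubly exponential bound for it. We do not prove that the *expected* time is $n^{O(n)}\ell^{O(1)}$. Also, the bound on $\tau$ is not a lower bound for arbitrary algorithms.

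## 1.2 Frobenius Algorithms and Random Instances

Problem (1) is NP-hard (Ramírez-Alfonsín 1996), and its decision version is $\Sigma_2^P$-complete (Matsubara 2016, Rothvoss 2026). Shortest path methods solve it in time polynomial in $a_1$ and $\ell$ (Nijenhuis 1979). For fixed $n$ it is solvable in polynomial time by Kannan (1992); see also Barvinok and Woods (2003) and Eisenbrand and Shmonin (2008). The time bounds of this approach are doubly exponential in $n$, as discussed by Bach et al. (2024).

Scarf and Shallcross (1993) related $F$ to maximal lattice-free simplices. Einstein et al. (2007) and Roune (2008) gave algorithms that enumerate corners of a fundamental domain and handle very long coefficients in practice. To our knowledge, no expected time bound of degree independent of $n$ has been proved for (1), nor a bound $n^{O(n)}\ell^{O(1)}$ for almost all inputs.

For fixed $n$, Aliev, Henk and Hinrichs (2011) bounded the mean of $F/G$. Marklof (2010) identified the limit distribution as $A\to\infty$ in terms of Haar-random lattices; see also Schmidt (1998) on the distribution of sublattices. Strömbergsson (2012) studied the tails of this limit and its behavior for large $n$. Li (2015) gave a rate of convergence with constants depending on $n$.

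Together with the covering bounds of Ordentlich, Regev and Weiss (2022, 2023), these results give the concentration of $F/G$ if one first lets $A\to\infty$ and then $n\to\infty$. An iterated limit does not suffice for our purpose. We need the random lattice model to apply as soon as the shortest path method becomes too slow.

Several ingredients are adapted from earlier work. Grids were used to approximate covering radii by Guruswami, Micciancio and Regev (2005); our grid search has an additional step that makes it exact. The principle behind Theorem 3, that a lattice without short vectors has a finely spread dual, is the one used by Ajtai (1996) and by Micciancio and Regev (2007). Theorem 7 applies the preprocessing of Frank and Tardos (1987) to a weighted form of the reformulation of Aardal, Hurkens and Lenstra (2000).

## 1.3 Notation and Known Results

The Euclidean norm is $|\cdot|$, the $i$th unit vector is $\boldsymbol e_i$, and vector inequalities are componentwise. The largest and smallest coefficients are $a_{\max}$ and $a_{\min}$. The *kernel lattice* is $L_0=\{\boldsymbol x\in\mathbb Z^n:\boldsymbol{ax}=0\}$. Its determinant is $|\boldsymbol a|$; see Aardal and Lenstra (2004).

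A *standard simplex* is a translate of a positive multiple of $\{\boldsymbol z\in\mathbb R^d_{\ge0}:\sum z_i\le1\}$. We put $\Gamma=\mathrm{SL}_d(\mathbb Z)$, and write $\nu$ for the Haar probability measure on the space $\mathrm{SL}_d(\mathbb R)/\Gamma$ of lattices of determinant one. Constants in $O(\cdot)$ are absolute. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in $A$ over the stated range.

We use the following results.

**(K1)** (Kannan 1987.) An integer linear program in $n$ variables can be solved in time $n^{O(n)}$ times a polynomial in its encoding length.

**(K2)** (Banaszczyk 1993.) If the shortest non-zero vector of a lattice of rank $d$ has length $\lambda$, then the dual lattice has covering radius at most $d/(2\lambda)$.

**(K3)** (Minkowski; see Siegel 1945.) Write a $d\times d$ matrix of positive determinant as $H=h^{1/d}g$, with $g\in\mathrm{SL}_d(\mathbb R)$. Modulo right multiplication by $\Gamma$, Lebesgue measure is $dH=Z_d\,h^{d-1}\,dh\,d\nu(g)$, where $Z_d=\zeta(2)\cdots\zeta(d)$.

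**(K4)** (Ordentlich, Regev and Weiss 2023.) Fix $\varepsilon>0$, and let $K_d\subset\mathbb R^d$ be convex bodies of volume $V=d^{3+\varepsilon}$. With $\nu$-probability tending to one as $d\to\infty$, every translate of $K_d$ contains between $V/2$ and $3V/2$ lattice points.

**(K5)** (Frank and Tardos 1987.) Given $\boldsymbol w\in\mathbb Q^m$ and a positive integer $R$, one can find in polynomial time a vector $\bar{\boldsymbol w}\in\mathbb Z^m$ with $\|\bar{\boldsymbol w}\|_\infty\le2^{4m^3}R^{m(m+2)}$, such that $\boldsymbol{wv}$ and $\bar{\boldsymbol w}\boldsymbol v$ have the same sign for all integer $\boldsymbol v$ with $\|\boldsymbol v\|_1<R$.

**(K6)** (Eisenbrand and Shmonin 2008, extending work of Kannan.) For fixed $p$ and $d$, sentences of the form "for every $\boldsymbol u\in P\cap\mathbb Z^p$ there is $\boldsymbol y\in\mathbb Z^d$ with $C\boldsymbol y\le C'\boldsymbol u+\boldsymbol h$" can be decided in polynomial time. Here $P$ is a polyhedron and all data are rational.

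**(K7)** (Aliev, Henk and Hinrichs 2011.) For random $\boldsymbol a$, the mean of $F/G$ is bounded by a function of $n$ alone.

# 2 The Search Algorithm

The solutions for one right-hand side carry information about many smaller right-hand sides. For $\boldsymbol u\in\mathbb Z^n_{\ge0}$,

$$a_0-\boldsymbol{au}\text{ is feasible}\iff \boldsymbol x\ge\boldsymbol u\text{ for some }\boldsymbol x\in X(a_0).\tag{2}$$

Indeed, one passes between the two solutions by adding or subtracting $\boldsymbol u$.

Let $a_0$ be feasible. Call $\boldsymbol u\in\mathbb Z^n_{\ge 0}$ *uncovered* if no $\boldsymbol x\in X(a_0)$ satisfies $\boldsymbol x\ge\boldsymbol u$. Call it a *candidate* if there are non-empty sets $I\subseteq\{1,\dots,n\}$ and $Y\subseteq X(a_0)$, with $|Y|\le n$, such that

$$u_i=1+\min_{\boldsymbol x\in Y}x_i\quad(i\in I),\qquad u_i=0\quad(i\notin I).$$

**Proposition 1** *Every componentwise minimal uncovered vector is a candidate.*

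**Proof:** Let $\boldsymbol u$ be such a vector. It is non-zero, since $a_0$ is feasible. Let $I$ be its support. For $i\in I$, minimality gives $\boldsymbol x^i\in X(a_0)$ with $\boldsymbol x^i\ge\boldsymbol u-\boldsymbol e_i$. Since $\boldsymbol u$ is uncovered, $x^i_i=u_i-1$, whereas $x^j_i\ge u_i$ for $j\in I\setminus\{i\}$. Take $Y=\{\boldsymbol x^i:i\in I\}$. □

**Example 1** For $\boldsymbol a=(7,9,11)$ we have $X(44)=\{(0,0,4),(5,1,0)\}$. The minimal uncovered vectors are

$$(6,0,0),\quad(0,2,0),\quad(0,0,5),\quad(1,0,1),\quad(0,1,1).$$

By (2) they give the infeasible numbers $2,26,-11,26,24$. These include both pseudo-Frobenius numbers, $24$ and $F=26$. □

We apply this observation to a family of right-hand sides that exceed a guessed bound $S\in\mathbb Z_{>0}$ by at most a factor $1+1/n$. Put $g_i=\lceil S/(n^2a_i)\rceil$. Let $\mathcal G$ be the set of vectors $\boldsymbol b=(k_1g_1,\dots,k_ng_n)$ with

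$$\boldsymbol k\in\mathbb Z^n_{\ge0},\qquad \sum_i k_i\le n^2+n,\qquad \boldsymbol{ab}\le(1+1/n)S.$$

> `Search`$(S)$:
>
> 1. For each $\boldsymbol b\in\mathcal G$, list $X(\boldsymbol{ab})$, and record $\boldsymbol a(\boldsymbol b-\boldsymbol u)$ for each uncovered candidate $\boldsymbol u$.
> 2. Let $m$ be the largest recorded number. If $m\le S-2a_{\max}$, return $m$. Otherwise report failure.

At least one number is recorded, because $\boldsymbol b=\boldsymbol 0$ yields $-a_1$.

**Theorem 2** *If $F>S-2a_{\max}$, then* `Search`$(S)$ *reports failure. Otherwise it returns $F$ and records every pseudo-Frobenius number.*

*Suppose that $N\ge n$ is an integer and that $|X(a_0)|\le N$ for all $a_0\le(1+1/n)S$. Then at most $(25N)^n$ numbers are recorded, and the time is $(nN)^{O(n)}(\ell+\log S)^{O(1)}$.*

**Proof:** All recorded numbers are infeasible by (2), so $m\le F$.

*Claim:* Suppose that $z$ is infeasible, that $z+a_1$ is feasible, and that $z+a_1\le S$. Then $m\ge z$. If $z$ is a pseudo-Frobenius number, then $z$ is recorded.

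> Take $\boldsymbol x\in X(z+a_1)$, and put $k_i=\lceil x_i/g_i\rceil$ and $b_i=k_ig_i$. Then $0\le b_i-x_i\le g_i-1<S/(n^2a_i)$, so $\boldsymbol{ab}\le(1+1/n)S$. Also $\sum k_i\le n^2\boldsymbol{ax}/S+n\le n^2+n$. Hence $\boldsymbol b\in\mathcal G$.
>
> The vector $\boldsymbol u=\boldsymbol b-\boldsymbol x+\boldsymbol e_1$ is non-negative and satisfies $\boldsymbol a(\boldsymbol b-\boldsymbol u)=z$, so it is uncovered. Choose a minimal uncovered $\boldsymbol u'\le\boldsymbol u$. By Proposition 1, the infeasible number $z+\boldsymbol a(\boldsymbol u-\boldsymbol u')\ge z$ is recorded. If $z$ is a pseudo-Frobenius number, infeasibility forces $\boldsymbol u'=\boldsymbol u$.

If $F+a_1\le S$, the claim applies to all pseudo-Frobenius numbers. Then $m=F$, and the test in Step 2 has the stated outcome.

If $F+a_1>S$, take $\boldsymbol x\in X(F+a_1)$. Decreasing its entries one unit at a time, we reach an integer vector $\boldsymbol 0\le\boldsymbol x'\le\boldsymbol x$ with $S-a_{\max}<\boldsymbol{ax}'\le S$. The number $z=\boldsymbol{ax}'-a_1$ is infeasible, since $z+\boldsymbol a(\boldsymbol x-\boldsymbol x')=F$. The claim gives $m\ge z>S-2a_{\max}$, and failure is reported.

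For the count, we have $|\mathcal G|\le\binom{n^2+2n}{n}\le(e(n+2))^n$. Each grid point has at most $2^n(eN/n)^n$ candidates. The product is at most $(25N)^n$, as $n\ge3$. Finally, $X(\boldsymbol{ab})$ can be listed in lexicographic order by solving $O(n)$ integer programs per solution. The time bound follows from (K1). □

The search is therefore fast if every right-hand side up to slightly beyond $F$ has only polynomially many solutions. We next prove that random instances have this property.

# 3 The Class of Random Instances

## 3.1 The Kernel Lattice

We first extend the kernel reformulation to real data. For a real $n\times d$ matrix $B$, define the row vector $\boldsymbol c=\boldsymbol c(B)$ by

$$\det(B\mid\boldsymbol z)=\boldsymbol{cz}\qquad(\boldsymbol z\in\mathbb R^n).$$

Then $\boldsymbol cB=\boldsymbol0$, and $c_n=\det H$, where $H$ consists of the first $d$ rows of $B$. For an invertible $n\times n$ matrix $T$,

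$$\boldsymbol c(TB)=(\det T)\,\boldsymbol c(B)\,T^{-1}.\tag{3}$$

Suppose that $\boldsymbol c>\boldsymbol0$. Put

$$J=(c_1\cdots c_n)^{-1/d}\operatorname{diag}(c_1,\dots,c_d)H,\qquad \Lambda(B)=J\mathbb Z^d.$$

We have $\det J=1$. If $\boldsymbol{cb}>0$, then $-J$ maps

$$Q(B,\boldsymbol b)=\{\boldsymbol y\in\mathbb R^d:B\boldsymbol y\le\boldsymbol b\}$$

onto a standard simplex of volume $(\boldsymbol{cb})^d/(d!\,c_1\cdots c_n)$. It maps the integer points of $Q(B,\boldsymbol b)$ onto the points of $\Lambda(B)$ in that simplex. Two simplices $Q(B,\boldsymbol b)$ with the same value of $\boldsymbol{cb}$ are translates of each other. Both $\boldsymbol c(B)$ and $\Lambda(B)$ are invariant under right multiplication by $\Gamma$.

On the matrices with $\boldsymbol c>\boldsymbol0$, taken modulo $\Gamma$, Lebesgue measure is

$$dB=Z_d\;d\boldsymbol c\;d\nu(\Lambda).\tag{4}$$

To see this, note that the last row of $B$ is $-(c_1,\dots,c_d)H/c_n$. For fixed $H$, its Lebesgue measure is $c_n^{1-d}dc_1\cdots dc_d$. Multiplying by the expression for $dH$ in (K3), with $h=c_n$, gives $Z_d\,d\boldsymbol c\,d\nu(g)$. For fixed $\boldsymbol c$, the matrix $J$ is a fixed element of $\mathrm{SL}_d(\mathbb R)$ times $g$. So (4) follows from the invariance of $\nu$.

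If the columns of $B$ form a basis of $L_0$, then $\boldsymbol c(B)=\pm\boldsymbol a$, since this vector is parallel to $\boldsymbol a$ and its length is the determinant of $L_0$. We call $B$ a *kernel matrix* if the sign is positive. The kernel matrices of $\boldsymbol a$ form one $\Gamma$-orbit. For such a matrix and for $\boldsymbol b\in\mathbb Z^n$ with $\boldsymbol{ab}=a_0>0$, the substitution $\boldsymbol x=\boldsymbol b-B\boldsymbol y$ gives

$$|X(a_0)|=|Q(B,\boldsymbol b)\cap\mathbb Z^d|,\qquad \operatorname{vol}Q(B,\boldsymbol b)=(a_0/G)^d.\tag{5}$$

**Theorem 3** *Let $\boldsymbol a$ be random, with $n\to\infty$ and $A\ge n^{11n}$. One can define, jointly with $\boldsymbol a$, a random lattice $\Lambda\subset\mathbb R^d$ of determinant one with the following properties.*

1. *The distribution of $\Lambda$ has total variation distance $o(1)$ from $\nu$.*
2. *With probability $1-o(1)$, we have $\sigma\le n^{-8}G$, and for every integer $a_0>0$ there are standard simplices $\Delta^-,\Delta^+$, both of volume $(1+O(1/n))(a_0/G)^d$, such that*
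$$|\Lambda\cap\Delta^-|\le|X(a_0)|\le|\Lambda\cap\Delta^+|.$$

**Proof:** We spread each kernel matrix over a small neighborhood whose shape is determined by its lattice. The neighborhoods are small enough that the simplices hardly change. They are also large enough that their overlaps can be counted by volume. The resulting density is then compared with (4). We assume throughout that $n$ is large.

Call $\boldsymbol a$ *tame* if $a_{\min}\ge A/n^2$ and $L_0$ has no non-zero vector shorter than $n^{10}$. Consider a uniform vector in $\{1,\dots,A\}^n$. The first condition fails with probability at most $1/n$. A fixed non-zero vector is orthogonal to it with probability at most $1/A$, so the second condition fails with probability at most $(3n^{10})^n/A\le(3/n)^n$. Its entries have a common factor with probability at most $\sum_{k\ge2}k^{-n}$. Hence there are $(1-o(1))A^n$ coprime vectors, and a fraction $1-o(1)$ of them are tame. For tame $\boldsymbol a$,

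$$\sigma/G\le n^3a_{\min}/a_{\min}^{n/d}=n^3a_{\min}^{-1/d}\le n^{-8}.$$

Put $\delta=n^{-5}$ and $\theta=\delta\sqrt n$. For a matrix $B$ of rank $d$, define the ellipsoid of row vectors

$$D(B)=\{\boldsymbol zB:\boldsymbol z\in\mathbb R^n,\ |\boldsymbol z|\le1\}.$$

Let $U(B)$ be the set of matrices $B'$ such that every row of $B'-B$ lies in $\delta D(B)$. Equivalently, $B'=(I+E)B$ for some matrix $E$ whose rows have length at most $\delta$. Such an $E$ has operator norm at most $\theta$. Note that $U(B\gamma)=U(B)\gamma$ for $\gamma\in\Gamma$.

For tame $\boldsymbol a$, fix a kernel matrix $B$ and choose $B'$ uniformly from $U(B)$. We have

$$|\boldsymbol a(I+E)^{-1}-\boldsymbol a|\le2\theta|\boldsymbol a|\le2n^{-4}A,\qquad 0<\det(I+E)\le(1+\theta)^n.$$

So (3) and $a_{\min}\ge A/n^2$ give

$$0<c_i(B')\le(1+n^{-2})A\qquad(1\le i\le n).\tag{6}$$

We set $\Lambda=\Lambda(B')$. If $\boldsymbol a$ is not tame, we set $\Lambda=\mathbb Z^d$.

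*Claim 1:* The simplices in Part 2 exist whenever $\boldsymbol a$ is tame.

> Define the real vector $\boldsymbol b^*$ by $b^*_i=a_0/(na_i)$. Put $Q=Q(B,\boldsymbol b^*)$ and $Q'=Q(B',\boldsymbol b^*)$. For $\boldsymbol y\in Q$, the vectors $\boldsymbol b^*$ and $\boldsymbol b^*-B\boldsymbol y$ are non-negative and have inner product $a_0$ with $\boldsymbol a$. Thus $|B\boldsymbol y|\le2a_0/a_{\min}$, and
> $$|(B'\boldsymbol y-B\boldsymbol y)_i|\le2\delta a_0/a_{\min}\le2n^{-2}b^*_i.$$
> This gives $Q\subseteq(1+2n^{-2})Q'$. It also shows that each boundary point $\boldsymbol y$ of $Q$ satisfies $(B'\boldsymbol y)_i\ge(1-2n^{-2})b^*_i$ for some $i$. Every point outside $Q$ is a boundary point multiplied by a factor greater than one. Hence
> $$(1-2n^{-2})Q'\subseteq Q\subseteq(1+2n^{-2})Q'.$$
> The three volumes agree up to a factor $1+O(1/n)$. Translate all three simplices so that $Q$ becomes the simplex in (5), and apply the map $-J$ that belongs to $B'$.

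To prove Part 1, define

$$\varphi(B')=\sum_B\frac{\mathbf 1[B'\in U(B)]}{\operatorname{vol}U(B)},$$

where the sum runs over all kernel matrices of all tame vectors. This function is $\Gamma$-invariant.

*Claim 2:* $\varphi(B')\le(1+o(1))/Z_d$, uniformly in $B'$.

> Fix $B'$ with $\varphi(B')>0$, and put $D'=D(B')$. For each $B$ that contributes to the sum, we have $(1-\theta)D(B)\subseteq D'\subseteq(1+\theta)D(B)$. In particular,
> $$\operatorname{vol}U(B)\ge\big((\delta/(1+\theta))^d\operatorname{vol}D'\big)^n.\tag{7}$$
> Moreover, the lattice $B'\mathbb Z^d$ has no non-zero vector shorter than $n^{10}/2$. Its dual is isometric to $\mathbb Z^d$ equipped with the norm whose unit ball is $D'$. By (K2), the Voronoi cell of $\mathbb Z^d$ in this norm lies in $n^{-9}D'$.
>
> Let $q$ be the largest number of the form $2\cdot3\cdot5\cdots p$, a product of consecutive primes, that does not exceed $n$. Translates of $q$ times the Voronoi cell by the points of a coset of $q\mathbb Z^d$ have disjoint interiors. So a translate of $rD'$ contains at most
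> $$q^{-d}(r+n^{-8})^d\operatorname{vol}D'\tag{8}$$
> points of the coset. Each row of a contributing $B$ lies in the translate of $rD'$ centered at the corresponding row of $B'$, where $r=\delta/(1-\theta)$.
>
> A kernel matrix has rank $d$ modulo every prime, because its maximal minors are coprime. Among the $q^{nd}$ residue classes of matrices modulo $q$, the fraction that have rank $d$ modulo all primes dividing $q$ is
> $$\kappa=\prod_{p\mid q}\prod_{k=2}^n(1-p^{-k}).$$
> Apply (8) to each row in each of these classes, and divide by (7). We obtain
> $$\varphi(B')\le\kappa\Big((1+\theta)\Big(\frac1{1-\theta}+n^{-3}\Big)\Big)^{nd}=\kappa\,(1+O(1/n)).$$
> By the Euler product, $\kappa Z_d\le\prod_{p\nmid q}\prod_{k\ge2}(1-p^{-k})^{-1}$. This is $1+o(1)$, since the least prime not dividing $q$ tends to infinity.

Let $\mathcal E$ be a measurable set of lattices, and let $\Omega$ be the set of matrices $B'$ that satisfy (6) and $\Lambda(B')\in\mathcal E$. The group $\Gamma$ acts freely and preserves Lebesgue measure. Unfolding the sum over each orbit of kernel matrices therefore gives

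$$\Pr(\boldsymbol a\text{ tame},\ \Lambda\in\mathcal E)=\frac{1+o(1)}{A^n}\int_{\Omega/\Gamma}\varphi(B')\,dB'.$$

By (4), the measure of $\Omega/\Gamma$ is $Z_d(1+n^{-2})^nA^n\nu(\mathcal E)$. Claim 2 now yields $\Pr(\Lambda\in\mathcal E)\le\nu(\mathcal E)+o(1)$, uniformly in $\mathcal E$. The same inequality for the complement of $\mathcal E$ completes the proof of Part 1. □

## 3.2 The Infeasible Right-Hand Sides

We first show, for arbitrary $\boldsymbol a$, that a Frobenius number close to $G$ forces many local optima.

**Proposition 4** *If $\sigma\le G/(2n)$ and $F\le(1+\alpha)G$ with $\alpha\ge0$, then $\tau\ge\frac12(\alpha+3/n)^{-n}$.*

**Proof:** Let $s\ge0$, and attach a unit cube to each $\boldsymbol x\in\mathbb Z^n_{\ge0}$ with $\boldsymbol{ax}\le s$. Comparing volumes shows that the number of feasible integers not exceeding $s$ is at most

$$\frac{(s+\sigma)^n}{n!\,a_1\cdots a_n}=\frac Gn\Big(\frac{s+\sigma}{G}\Big)^n.\tag{9}$$

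Hence the interval $[G-\sigma-2G/n,\ G-\sigma]$ contains at least $G/n-1\ge G/(2n)$ infeasible integers.

Start from such an integer $v$, and add coefficients $a_i$ for as long as it is possible to stay infeasible. The process ends at a pseudo-Frobenius number $z\le F$. The difference $z-v$ is feasible, and

$$z-v+\sigma\le(\alpha+2/n)G+2\sigma\le(\alpha+3/n)G.$$

By (9), each $z$ is reached from at most $(G/n)(\alpha+3/n)^n$ integers $v$. □

**Theorem 5** *Fix $\varepsilon>0$. Let $\boldsymbol a$ be random, with $n\to\infty$ and $A\ge n^{11n}$. With probability $1-o(1)$ the following hold.*

1. *$(1-n^{-8})G\le F\le\big(1+(3+\varepsilon)\frac{\ln n}{n}\big)G$.*
2. *$\big(\frac{n}{5\ln n}\big)^n\le\tau\le n^{(3+\varepsilon)n}$.*
3. `Search`$(\lceil d^{4/d}G\rceil)$ *returns $F$ in time $n^{O(n)}\ell^{O(1)}$.*

**Proof:** Fix $\eta\in(0,1]$, and put

$$V_1=d^{3+\eta/2},\qquad V_2=d^{3+2\eta},\qquad S=\lceil d^{(3+\eta)/d}G\rceil.$$

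Let $\Lambda$ be the lattice of Theorem 3. By (K4) and Part 1 of that theorem, the following holds with probability $1-o(1)$. Every standard simplex of volume $V_1$ meets $\Lambda$, and every standard simplex of volume $V_2$ contains at most $2V_2$ points of $\Lambda$. Assume this event and the event in Part 2 of Theorem 3. For large $n$ and positive integers $a_0$ we then have

$$(a_0/G)^d\ge2V_1\ \Longrightarrow\ X(a_0)\ne\emptyset,$$

$$(a_0/G)^d\le V_2/2\ \Longrightarrow\ |X(a_0)|\le2V_2.$$

The first implication gives $F<(2V_1)^{1/d}G$. Since $e^x-e^y\ge x-y$ for $x\ge y\ge0$, we get, for large $n$,

$$S-F\ge\frac{\ln(d^{\eta/2}/2)}{d}\,G\ge\frac Gd\ge2\sigma.$$

By Theorem 2, `Search`$(S)$ returns $F$ and records all pseudo-Frobenius numbers. Next,

$$((1+1/n)S/G)^d=O(d^{3+\eta})\le V_2/2.$$

So we may take $N=\lceil2V_2\rceil$ in Theorem 2. This gives $\tau\le n^{(3+3\eta)n}$ and time $n^{O(n)}\ell^{O(1)}$.

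The choice $\eta=1$ proves Part 3. The choice $\eta=\min(\varepsilon,1)/3$ proves the upper bounds in Parts 1 and 2, and also gives $F\le(1+4\ln n/n)G$. Proposition 4 then yields the lower bound in Part 2. The lower bound in Part 1 follows from $F+\sigma\ge G$. □

**Remark 1** Distinct pseudo-Frobenius numbers are incongruent modulo $a_1$, so $\tau\le A$. Part 2 is therefore false for $A\le n^{cn}$ with a fixed $c<1$. In this sense the range of $A$ in Theorem 5 is best possible, apart from the constant $11$.

# 4 The Running Time

## 4.1 Removing the Size of the Coefficients

To bound the expected time we must also treat the instances on which `Search` fails or is slow. In this subsection $\boldsymbol a$ is arbitrary.

Choose a basis $B$ of $L_0$ such that the columns of $W=\operatorname{diag}(\boldsymbol a)B$ are reduced in the sense of Lenstra, Lenstra and Lovász (1982). This takes polynomial time. The rows $\boldsymbol w_i$ of $W$ sum to zero. For $\boldsymbol t\in\mathbb R^n$, let

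$$T(\boldsymbol t)=\{\boldsymbol y\in\mathbb R^d:W\boldsymbol y\le\boldsymbol t\},$$

and call $\sum t_i$ the *size* of this simplex. Simplices of equal size are translates of each other. Put $\mu=F+\sigma$. The next statement is a form of the results of Kannan (1992) and Scarf and Shallcross (1993).

**Proposition 6** *Every simplex $T(\boldsymbol t)$ of size greater than $\mu$ has an interior integer point. Moreover, there are $\boldsymbol y^1,\dots,\boldsymbol y^n\in\mathbb Z^d$, with $\boldsymbol y^n=\boldsymbol0$, such that the simplex given by $t_i=\boldsymbol w_i\boldsymbol y^i$ has size $\mu$, contains all $\boldsymbol y^j$, and has no interior integer point.*

**Proof:** If $\sum t_i>\mu$, put $b_i=\lceil t_i/a_i\rceil-1$. Then $\boldsymbol{ab}>F$, so $B\boldsymbol y\le\boldsymbol b$ for some integer $\boldsymbol y$. This point satisfies $\boldsymbol w_i\boldsymbol y<t_i$ for all $i$.

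For the second statement, take $\boldsymbol x\in X(F+a_n)$ and $\boldsymbol b=\boldsymbol x-\boldsymbol e_n$. No integer $\boldsymbol y$ satisfies $B\boldsymbol y\le\boldsymbol b$. For each $i$, some integer $\boldsymbol y^i$ satisfies $B\boldsymbol y^i\le\boldsymbol b+\boldsymbol e_i$, and we may take $\boldsymbol y^n=\boldsymbol0$. Necessarily $(B\boldsymbol y^i)_i=b_i+1$. So $t_i=a_i(b_i+1)$, and the three properties follow. □

**Theorem 7** *There are a function $g$ and a deterministic algorithm that computes $F$, for every $\boldsymbol a$, in time $\ell^{O(1)}+(2+\log\rho)^{g(n)}$.*

**Proof:** We express $\mu$ as the optimum of a finite problem whose optimal solutions depend only on the signs of certain integer combinations of the entries of $W$. We then shorten these entries by (K5). Put

$$M=\sum_{i,k}|W_{ik}|,\qquad K=\Big\lceil\frac{M^d}{a_1\cdots a_n}\Big\rceil.$$

The unit cube lies in the simplex with $t_i=\sum_k\max(W_{ik},0)$, which has size $M/2$. Every larger simplex thus contains a translate of the cube in its interior, and with it an integer point. Hence $\mu\le M/2$.

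Now let $T(\boldsymbol t)$ contain the origin and have size at most $M/2$. Then $\boldsymbol t\ge\boldsymbol0$, and every $\boldsymbol y\in T(\boldsymbol t)$ satisfies

$$\|W\boldsymbol y\|_1=2\sum_i\max(\boldsymbol w_i\boldsymbol y,0)\le M.$$

The first $d$ rows of $W$ have determinant $\pm a_1\cdots a_n$. Cramer's rule and Hadamard's inequality give

$$T(\boldsymbol t)\subseteq[-K,K]^d.\tag{10}$$

Define the *value* of a tuple $\boldsymbol y^1,\dots,\boldsymbol y^n\in\mathbb Z^d\cap[-K,K]^d$ to be $\sum_i\boldsymbol w_i\boldsymbol y^i$. Call the tuple *admissible* if

1. $\boldsymbol y^n=\boldsymbol0$, and $\boldsymbol w_i\boldsymbol y^j\le\boldsymbol w_i\boldsymbol y^i$ for all $i,j$;
2. its value is at most $M/2$;
3. no $\boldsymbol y\in\mathbb Z^d\cap[-K,K]^d$ satisfies $\boldsymbol w_i\boldsymbol y<\boldsymbol w_i\boldsymbol y^i$ for all $i$.

By (10), the simplex of an admissible tuple has no interior integer point, so its value is at most $\mu$. Again by (10), the tuple of Proposition 6 is admissible. Thus $\mu$ is the largest value of an admissible tuple.

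Apply (K5) to the $nd$ entries of $W$, with $R=3ndK+1$, and call the resulting matrix $\bar W$. The signs of the entries are preserved. So $M$ and $\bar M=\sum|\bar W_{ik}|$ are given by the same linear form in the entries. Every comparison in Conditions 1–3, and every comparison of two values, asks for the sign of an integer linear form whose coefficients have absolute sum less than $R$. Consequently $W$ and $\bar W$, with the same $K$, have the same admissible tuples and the same optimal ones.

For $\bar W$, write the strict inequalities in Condition 3 as $\bar{\boldsymbol w}_i\boldsymbol y\le\bar{\boldsymbol w}_i\boldsymbol y^i-1$. The existence of an admissible tuple in a given polyhedron is then the negation of a sentence of the form (K6). Bisection on the value, and then on each coordinate, finds an optimal tuple. For fixed $n$ this takes time polynomial in $2+\log K$. Evaluating the tuple with $W$ gives $\mu$, and hence $F$. All other steps take time $\ell^{O(1)}$.

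It remains to bound $K$. Let $\boldsymbol z\in\mathbb R^n$ have coordinate sum zero. Proposition 6, applied with $t_i=z_i+2\mu/n$, gives a point of $W\mathbb Z^d$ within distance $4\mu$ of $\boldsymbol z$. The last successive minimum of a lattice is at most twice its covering radius, so here it is at most $8\mu$. The columns of the reduced basis $W$ therefore have length at most $2^{d/2}\cdot8\mu$. It follows that $M\le2^{O(n)}\mu$ and

$$K\le1+d!\,(M/G)^d\le2^{O(n^2)}\rho^d.$$

Thus $\log K=O(n^2+n\log\rho)$, which proves the theorem. □

**Remark 2** The ratio $\rho$ measures the structure studied by Aardal and Lenstra. For an integer vector $\boldsymbol p$ not parallel to $\boldsymbol a$, the simplex $\{\boldsymbol x\ge\boldsymbol0:\boldsymbol{ax}=\mu\}$ has width $\mu(\max_i p_i/a_i-\min_i p_i/a_i)$ along $\boldsymbol p$. By Proposition 6 and the flatness theorem, the least such width lies between one and a function of $n$. So, for fixed $n$, $\rho$ is large exactly when $\boldsymbol a$ is unusually close to a multiple of another integer vector. Their decomposable instance `cuww1` has $\rho\approx99$, and their random instance `prob11` has $\rho\approx1.7$.

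## 4.2 The Combined Algorithm

**Theorem 8** *There are a function $f$ and a deterministic algorithm that computes $F$ for every $\boldsymbol a$, such that the following hold for random $\boldsymbol a$.*

1. *With probability tending to one as $n\to\infty$, uniformly over all $A\ge1$, the time is $n^{O(n)}\ell^{O(1)}$.*
2. *For all $n\ge3$ and $A\ge1$, the expected time is at most $(n\log2A)^{O(1)}+f(n)$.*

**Proof:** Interleave the steps of three procedures, and stop when one of them returns a value. They are the shortest path method of Nijenhuis (1979), the procedure `Search`$(S)$ with $S=\lceil d^{4/d}G\rceil$, and the algorithm of Theorem 7. The number $S$ is the least positive integer with $S^d\ge d^4\,d!\,a_1\cdots a_n$, and is found by bisection. None of the procedures returns a wrong value, and the third always returns one.

If $A<n^{11n}$, the first procedure meets the bound in Part 1 on every input. If $A\ge n^{11n}$, the second meets it with probability $1-o(1)$, by Theorem 5.

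For Part 2 we bound the tail of $\rho=F/G+\sigma/G$. Since $F\ge-1$, Markov's inequality and (K7) give $\Pr(F/G>z)\le C(n)/z$ for $z\ge1$ and a suitable $C(n)$. Since $G\ge a_{\min}$, we have $\sigma/G\le nA/a_{\min}$. At least half of the vectors in $\{1,\dots,A\}^n$ are coprime, so $\Pr(\sigma/G>z)\le2n^2/z$.

Thus $\log\rho$ has an exponential tail, with constants depending only on $n$. The mean of $(2+\log\rho)^{g(n)}$ is therefore bounded independently of $A$, and Theorem 7 gives Part 2. □

# References

Aardal K., C. A. J. Hurkens, A. K. Lenstra. 2000. Solving a system of linear Diophantine equations with lower and upper bounds on the variables. *Mathematics of Operations Research* **25** 427–442.

Aardal K., A. K. Lenstra. 2004. Hard equality constrained integer knapsacks. *Mathematics of Operations Research* **29** 724–738. Erratum in volume **31** (2006).

Ajtai M. 1996. Generating hard instances of lattice problems. *Proceedings of the 28th ACM Symposium on Theory of Computing*, 99–108.

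Aliev I., P. M. Gruber. 2007. An optimal lower bound for the Frobenius problem. *Journal of Number Theory* **123** 71–79.

Aliev I., M. Henk, A. Hinrichs. 2011. Expected Frobenius numbers. *Journal of Combinatorial Theory, Series A* **118** 525–531.

Bach E., F. Eisenbrand, T. Rothvoss, R. Weismantel. 2024. Forall-exist statements in pseudopolynomial time. arXiv:2311.07214.

Banaszczyk W. 1993. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* **296** 625–635.

Barvinok A., K. Woods. 2003. Short rational generating functions for lattice point problems. *Journal of the American Mathematical Society* **16** 957–979.

Einstein D., D. Lichtblau, A. Strzebonski, S. Wagon. 2007. Frobenius numbers by lattice point enumeration. *Integers* **7** A15.

Eisenbrand F., G. Shmonin. 2008. Parametric integer programming in fixed dimension. *Mathematics of Operations Research* **33** 839–850.

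Frank A., É. Tardos. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **7** 49–65.

Guruswami V., D. Micciancio, O. Regev. 2005. The complexity of the covering radius problem. *Computational Complexity* **14** 90–121.

Kannan R. 1987. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research* **12** 415–440.

Kannan R. 1992. Lattice translates of a polytope and the Frobenius problem. *Combinatorica* **12** 161–177.

Lenstra A. K., H. W. Lenstra, Jr., L. Lovász. 1982. Factoring polynomials with rational coefficients. *Mathematische Annalen* **261** 515–534.

Li H. 2015. Effective limit distribution of the Frobenius numbers. *Compositio Mathematica* **151** 898–916.

Marklof J. 2010. The asymptotic distribution of Frobenius numbers. *Inventiones Mathematicae* **181** 179–207.

Matsubara S. 2016. The computational complexity of the Frobenius problem. arXiv:1602.05657.

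Micciancio D., O. Regev. 2007. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing* **37** 267–302.

Nijenhuis A. 1979. A minimal-path algorithm for the "money changing problem". *American Mathematical Monthly* **86** 832–835.

Ordentlich O., O. Regev, B. Weiss. 2022. New bounds on the density of lattice coverings. *Journal of the American Mathematical Society* **35** 295–308.

Ordentlich O., O. Regev, B. Weiss. 2023. Bounds on the density of smooth lattice coverings. arXiv:2311.04644.

Ramírez-Alfonsín J. L. 1996. Complexity of the Frobenius problem. *Combinatorica* **16** 143–147.

Rothvoss T. 2026. A note on the $\Sigma_2^P$-completeness of the Frobenius number. arXiv:2608.30036.

Roune B. H. 2008. Solving thousand-digit Frobenius problems using Gröbner bases. *Journal of Symbolic Computation* **43** 1–7.

Scarf H. E., D. F. Shallcross. 1993. The Frobenius problem and maximal lattice free bodies. *Mathematics of Operations Research* **18** 511–515.

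Schmidt W. M. 1998. The distribution of sublattices of $\mathbb Z^m$. *Monatshefte für Mathematik* **125** 37–81.

Siegel C. L. 1945. A mean value theorem in geometry of numbers. *Annals of Mathematics* **46** 340–347.

Strömbergsson A. 2012. On the limit distribution of Frobenius numbers. *Acta Arithmetica* **152** 81–107.
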